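# Ranking with the ROC Convex Hull: How Much of the Area Is an AUC?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ROC convex hull of a set of classifiers can be achieved at every operating point, but the classifiers that achieve it need not be nested. The area under the hull therefore need not be the AUC of any ranking they define. We ask how much of this area a ranker can secure when the dependence among the classifiers is unknown. Call a ranker *safe* if it is no worse than chance whenever none of its components is. For every value of the hull's area, we determine exactly the AUC that safe rankers can guarantee. The answer is an explicit curve. A safe ranker can always keep the fraction $1/(2\arctan\frac34)\approx0.777$ of the hull's advantage over chance, and no larger fraction. A hull of area $1-e$ can force a ranking error of about $(3e)^{2/3}/4$. The optimal guarantee is attained by a randomized rule that consults only two classifiers. Without the safety requirement, the same constant is forced by arbitrarily small drift in the operating points, and the full area can be out of reach even with no drift. Finally, we show that the full area can be recovered by a ranker that first sees the unlabeled cases it must rank.

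**Keywords:** ROC convex hull, AUC, ranking, multiple models, unknown dependence, robustness

## 1 Introduction

Provost and Fawcett (2001) showed how to postpone the choice of a classifier until the target conditions are known. One keeps the vertices of the ROC convex hull (ROCCH), and at run time uses one of them or randomizes between two neighbors (see also Scott, Niranjan, & Prager, 1998). This ROCCH-hybrid needs no information about how its components' errors overlap. Its performance can be read from the ROC graph.

Provost and Fawcett also observe that no available classifier has a larger area under its ROC curve (AUC) than the hybrid. For a scoring model, that area is the probability of ranking a random positive above a random negative (Hanley & McNeil, 1982). The hybrid, however, is not a scoring model. Raising its false positive rate switches components, and may withdraw alarms that were raised before. Suppose that we need one ranked list. Can we build one whose AUC is the area under the hull? If not, how close can we come?

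Earlier work suggests that nothing should be lost. When the joint behavior of the components is known, ranking by likelihood ratio matches or exceeds the hull (Barreno, Cárdenas, & Tygar, 2007). Classifiers that estimate the nested Bayes-optimal regions can be overlaid to give a nearly optimal score (Clémençon & Vayatis, 2010). Closest to our setting, de Oliveira, Ishii, and Lin (2026, Corollary 1) allow the dependence to be adversarial. They prove that, with two classes, any decision about a single instance can be made as well as if one had a source whose ROC curve is the hull. Their minimax argument needs a payoff that is linear in the unknown distribution. AUC compares two instances and is bilinear, and we show that the conclusion fails for it.

Our main result is the exact worst-case loss for rankers that, like the hybrid, cannot turn components no worse than chance into a system worse than chance. Table 1 gives some values.

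*Table 1: The AUC that a safe ranker can guarantee over all hulls of a given area. Both rows are sharp.*

| Area under the hull | 0.600 | 0.700 | 0.800 | 0.900 | 0.990 |
|---|---|---|---|---|---|
| Deterministic rankers | 0.553 | 0.613 | 0.684 | 0.776 | 0.929 |
| Randomized rankers | 0.579 | 0.663 | 0.752 | 0.853 | 0.972 |

We begin with an example of how voting fails. We then characterize the rankers whose AUC can be read from the ROC graph, and construct one from any two classifiers. Next we prove that this construction gives the best possible guarantee. Finally, we consider rankers that rely on more knowledge of their environment.

### 1.1 An example

Four fraud detectors have false positive rates $0.1, 0.2, 0.3, 0.4$ and true positive rates $0.20, 0.33, 0.44, 0.53$. Each is better than chance, and each is a vertex of the hull, whose area is $0.5825$. An analyst ranks accounts by the number of detectors that flag them.

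If each detector flags everything flagged by the one before it, this ranking has AUC $0.5825$. Now keep the nesting on fraudulent accounts, but let the four sets of false alarms be disjoint. Every legitimate account then gets exactly one vote. Of the fraudulent accounts, 44% get more than one vote and 9% get exactly one. The AUC falls to $0.485$, although the ROC graph has not changed.

### 1.2 Basic terminology

There are $k$ binary *components*. The *pattern* of an instance is the vector $u\in\{0,1\}^k$ of their outputs. We add the trivial components $u_0=0$ and $u_{k+1}=1$. An *environment* is a pair $(P,N)$ of distributions on patterns, for the positive and the negative class. If their mean vectors are $y$ and $x$, component $i$ has ROC point $p_i=(x_i,y_i)$. We write $h_i=y_i-x_i$.

A *hull* is a chain $p_0=(0,0),p_1,\dots,p_k,p_{k+1}=(1,1)$ whose edges $e_a=p_a-p_{a-1}$ are nonzero, have nonnegative coordinates, and have strictly decreasing slopes. An environment *matches* the hull if it gives the components these ROC points. For plane vectors let $[p,q]=p_yq_x-p_xq_y$. It is convenient to rescale an area $A$ to its *Gini coefficient* $2A-1$. If $h(\cdot)$ denotes the height of the hull above the diagonal, its Gini coefficient is

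$$
G=2\int_0^1h=\sum_{a<b}[e_a,e_b]=\sum_{i=0}^k[p_i,p_{i+1}]. \tag{1}
$$

**Definition 1.** A **ranker** is a random function $S:\{0,1\}^k\to\mathbb R$, drawn independently of the instances. Its **kernel** is $K(u,v)=\mathbb E\,\operatorname{sgn}(S(u)-S(v))$.

A ranker may be designed with full knowledge of the hull. Rules that flip fresh coins for each instance are covered, because flipping them once for each pattern gives the same kernel.

For signed measures on patterns, put $K(P,N)=\sum_{u,v}P(u)N(v)K(u,v)$. Counting ties as half correct, the ranker's AUC is $(1+K(P,N))/2$, so its Gini coefficient is $K(P,N)$. Kernels form a compact set, since they are mixtures of finitely many weak orders. Every kernel is antisymmetric, has $|K|\le1$, and satisfies the classical triangle inequality for random orders (Block & Marschak, 1960):

$$
K(u,v)+K(v,w)+K(w,u)\le1. \tag{2}
$$

Indeed, (2) holds for each realization of $S$.

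For $1\le a\le k+1$, the *staircase* $s_a$ is the pattern with ones in exactly the coordinates $i\ge a$. The *nested environment* $(P_0,N_0)$ of a hull gives $s_a$ the masses $(e_a)_y$ and $(e_a)_x$, respectively. It matches the hull, and

$$
K(P_0,N_0)=\sum_{a<b}[e_a,e_b]\,K(s_a,s_b). \tag{3}
$$

In particular, no ranker can guarantee more than $G$.

## 2 Evaluating rankers from the ROC graph

### 2.1 Safe rankers

The vote in our example lacks two properties that the hybrid has.

**Definition 2.** A ranker is **safe** if its AUC is at least $1/2$ in every environment with $y_i\ge x_i$ for all $i$. It is **ROC-determined** if its AUC depends on the environment only through the components' ROC points.

Safety looks like a mild requirement, but it implies the second property.

**Theorem 1.** *The following are equivalent, and every safe ranker satisfies them.*

*(a) The ranker is ROC-determined.*

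*(b) There is a nonempty open set $X\subset(0,1)^k$ such that $K(P,N)\ge0$ whenever $P$ and $N$ have the same mean and it lies in $X$.*

*(c) $K(u,v)$ is affine in $u$ and affine in $v$.*

**Proof:** Safety clearly implies (b). So does (a), which gives $K(P,N)=K(N,N)=0$ when the means agree.

Assume (b). Let $z$ be a signed measure on patterns that annihilates all affine functions, and let $N_x$ be the product distribution with mean $x\in X$. For small $\varepsilon$, both $N_x\pm\varepsilon z$ are distributions with mean $x$. Hence $\pm\varepsilon K(z,N_x)\ge0$. The polynomial $x\mapsto K(z,N_x)$ thus vanishes on $X$, and so vanishes everywhere. At the vertices of the cube this gives $K(z,v)=0$. Since $z$ was arbitrary, $K(\cdot,v)$ is affine. Antisymmetry gives (c).

Under (c), $K$ extends to an antisymmetric bi-affine function on $\mathbb R^k\times\mathbb R^k$, and $K(P,N)=K(y,x)$. This gives (a). $\Box$

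No choice of voting weights can repair the example, short of using a single detector. The next result is in the spirit of the no-free-lunch theorem of Peng, Garg, and Kleinberg (2024) for classification accuracy.

**Corollary 2.** *A nonconstant deterministic ROC-determined ranker depends on only one component.*

**Proof:** Let $v$ have the lowest score. Then $K(\cdot,v)$ is the indicator of not having the lowest score. A nonconstant affine function from the cube to $\{0,1\}$ is $u_i$ or $1-u_i$, so the lowest-scoring patterns form a half-cube. By symmetry, so do the highest-scoring patterns. Two disjoint half-cubes are complementary. $\Box$

The best single component has Gini coefficient $J=\max_i h_i$. Since $h(x)\le\min(J,1-x)$, we have $J\ge1-\sqrt{1-G}$, with equality for the hull with vertices $(0,J)$ and $(1-J,1)$. This gives the deterministic row of Table 1.

### 2.2 The pair ranker

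Randomization allows a second component to be used. Think of component $i$ as conservative and component $j$ as liberal. The only troublesome instances are those flagged by $i$ but not by $j$.

**Definition 3.** For $i,j\in\{0,\dots,k+1\}$, the **pair ranker** gives the scores $3,2,1$ to instances with $(u_i,u_j)=(1,1),(0,1),(0,0)$, respectively. To an instance with $(u_i,u_j)=(1,0)$ it gives the score $4$ or $0$, by a fair coin.

**Theorem 3.** *The pair ranker is safe. In every environment its Gini coefficient is*

$$
\Gamma(p_i,p_j):=[\,p_j,(1,1)-p_i\,]=h_ix_j+h_j(1-x_i). \tag{4}
$$

**Proof:** We claim that $K(u,v)=u_j(1-v_i)-v_j(1-u_i)$. Both sides are antisymmetric. Both vanish if either instance has outputs $(1,0)$. Both equal $1$ on the pairs with scores $(3,2)$, $(3,1)$ and $(2,1)$. This proves the claim. Taking expectations gives (4), which is nonnegative when $h_i,h_j\ge0$. $\Box$

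For hull vertices with $i<j$, the resulting AUC is exactly the area under the polygon $(0,0),p_i,p_j,(1,1)$. Thus nothing is lost when $k\le2$. In our example, the first and fourth detectors give AUC $0.5785$ however their errors overlap.

### 2.3 The cost of transitivity

With a third component, the triangle inequality forces a loss. Write $\Delta=1-K\ge0$.

**Lemma 4.** *For an ROC-determined ranker and patterns $a\ge b\ge c\ge d\ge e$ (coordinatewise),*

$$
\Delta(a,b)+\Delta(b,c)+\Delta(c,d)\ge1, \tag{5}
$$

$$
\Delta(a,b)+\Delta(b,c)+\Delta(c,d)+\Delta(d,e)+\Delta(b,d)\ge2. \tag{6}
$$

**Proof:** The vector $u=a-c+e$ is a pattern. Apply (2) to $u,b,d$ and expand using Theorem 1(c):

$$
K(a,b)+K(b,c)+K(c,d)+K(d,e)+K(b,d)\le1+K(a,d)+K(b,e).
$$

The right side is at most $3$, which gives (6). Taking $e=d$ instead gives $K(a,b)+K(b,c)+K(c,d)\le1+K(a,d)\le2$, which gives (5). $\Box$

**Theorem 5.** *If $k\ge3$, no ROC-determined ranker attains the area under the hull. If $k=3$, the best pair ranker is optimal among ROC-determined rankers.*

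**Proof:** By (1) and (3), the loss in Gini coefficient is $\sum_{a<b}[e_a,e_b]\Delta(s_a,s_b)$. By (5), this is at least $\min_{1\le a\le3}[e_a,e_{a+1}]>0$. Deleting vertex $a$ from the hull lowers $G$ by exactly $[e_a,e_{a+1}]$, so for $k=3$ a pair ranker meets the bound. $\Box$

## 3 How much of the area can be kept

We now allow any number of components. Let $\theta^*=\arctan\frac34$. For $0\le\theta\le\theta^*$ define

$$
d(\theta)=2-2\sin\theta-\cos\theta,\qquad
\gamma(\theta)=\frac{d(\theta)}{(1-\sin\theta)^2},\qquad
g(\theta)=\gamma(\theta)\bigl(2\theta+d(\theta)\bigr).
$$

Both $\gamma$ and $g$ equal $1$ at $0$ and vanish at $\theta^*$. Differentiation gives

$$
\gamma'(\theta)=-\frac{2+\sin\theta-2\cos\theta}{(1-\sin\theta)^2},\qquad g'(\theta)=2\theta\,\gamma'(\theta), \tag{7}
$$

so both are strictly decreasing. We will show that $\gamma(\theta)$ is exactly what can be guaranteed from a hull with $G=g(\theta)$. Until Section 3.4 we fix $\theta\in(0,\theta^*)$ and omit it from the notation.

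### 3.1 The arch

The hardest hulls follow a pointed arch made of two elliptical arcs. Put

$$
m=\frac{1-\cos\theta}{1-\sin\theta},\qquad b=1-\frac{d}{1-\sin\theta}=\frac{\sin\theta+\cos\theta-1}{1-\sin\theta}.
$$

Both lie in $(0,1)$, and $(1-b)^2=\gamma d$. For $0\le t\le\theta$ define the plane vectors

$$
U_t=\cos t\,(1,b)-\sin t\,(m,1-m),\qquad V_t=\sin t\,(1,b)+\cos t\,(m,1-m).
$$

Substitution gives $U_\theta=(1-m,m)$, $V_\theta=(b,1)$ and $[V_0,U_0]=1-m-mb=\gamma$. Consequently

$$
[U_s,U_t]=[V_s,V_t]=\gamma\sin(t-s),\qquad [V_s,U_t]=\gamma\cos(t-s). \tag{8}
$$

**Definition 4.** The **arch** is the following path. It rises vertically from $(0,0)$ to $(0,1-b)$. It follows the *left arc* $L_t=(1,1)-U_t$ to $(m,1-m)$, and then the *right arc* $R_t=V_t$ to $(b,1)$. It ends with the horizontal segment to $(1,1)$.

**Lemma 6.** *The arch is a concave ROC curve with Gini coefficient $g$. Moreover, if $\xi_t$ and $\zeta_t$ are the abscissas of $L_t$ and $R_t$, then for every bounded measurable function $h$,*

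$$
\int_0^\theta\bigl(h(\xi_t)\,\zeta_t+h(\zeta_t)(1-\xi_t)\bigr)\,dt=\int_0^b h. \tag{9}
$$

**Proof:** The tangents are $L_t'=V_t$ and $R_t'=U_t$. Each is a nonnegative combination of its values at $0$ and $\theta$, so it has positive coordinates. By (8), the slope strictly decreases along each arc and at their junction. Hence the arch is increasing and concave.

The tangent formulas also give $\xi'=\zeta$ and $\zeta'=1-\xi$. So the two terms in (9) integrate to $\int_0^m h$ and $\int_m^b h$.

Now let $h$ be the height of the arch above the diagonal. The integrand in (9) is then $\Gamma(L_t,R_t)=[V_t,U_t]=\gamma$, and $h(x)=1-x$ for $x\ge b$. Therefore $2\int_0^1h=2\theta\gamma+(1-b)^2=g$. $\Box$

### 3.2 The guarantee of the pair ranker

The next proof averages over a one-parameter family of inscribed polygons. This device goes back to Sas (1939). Here two vertices of the polygon are fixed, which calls for a different family.

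**Lemma 7.** *On every hull with $G=g$, some pair ranker has Gini coefficient at least $\gamma$.*

**Proof:** Let $\Gamma^*=\max_{i,j}\Gamma(p_i,p_j)$. Since $\Gamma$ is affine in each argument, $\Gamma(p,q)\le\Gamma^*$ for all points $p,q$ on the hull. Apply (9) to the hull's height function. This gives $\int_0^bh\le\theta\Gamma^*$. Also $h(x)\le1-x$, so $2\int_b^1h\le(1-b)^2=\gamma d$. Hence

$$
2\theta\gamma+\gamma d=G\le2\theta\Gamma^*+\gamma d. \qquad\Box
$$

### 3.3 A matching bound

A ranker may combine all of its components in complicated ways. On the arch this gains nothing. We prove it by combining instances of Lemma 4, with weights chosen so that no pair of patterns is charged more than it contributes to the loss.

**Lemma 8.** *Place any finite number of components on the two arcs of the arch. Every ROC-determined ranker has Gini coefficient at most $\gamma$.*

**Proof:** (by construction) We may evaluate the ranker in any matching environment. Let instances be points of the arch, with negatives distributed by $dx$ and positives by $dy$. Let each component flag the points that precede its own position. This environment matches the hull, and patterns decrease coordinatewise along the arch. Apart from endpoints, the vertical segment has the all-ones pattern $\mathbf 1$ and the horizontal segment has the pattern $\mathbf 0$. We identify other points with their patterns.

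As in (3), the difference between $g$ and the ranker's Gini coefficient is

$$
\text{loss}=\iint_{p\text{ before }q}\Delta(p,q)\,[dp,dq]. \tag{10}
$$

The measure $[dp,dq]$ is nonnegative by concavity. Table 2 lists the parts of it that we need. They follow from (8), because the vertical and horizontal segments are the vectors $U_\theta+V_0-U_0$ and $U_\theta+V_0-V_\theta$.

*Table 2: Densities of the measure in (10), divided by $\gamma$.*

| Pair | Density |
|---|---|
| $(L_s,R_t)$ | $\cos(s-t)$ |
| $(L_r,L_s)$, $r<s$ | $\sin(s-r)$ |
| $(R_t,R_r)$, $t<r$ | $\sin(r-t)$ |
| $(\mathbf 1,L_s)$ | $\sin s+\cos s-\cos(\theta-s)$ |
| $(R_t,\mathbf 0)$ | $\sin(\theta-t)+\cos(\theta-t)-\cos t$ |

Integrate the following three families of inequalities, with all parameters in $[0,\theta]$.

1. For $t<s$, take (5) for the chain $\mathbf 1,L_s,R_t,\mathbf 0$, with weight $(1-t-\theta+s)\cos(s-t)\,ds\,dt$.
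2. For $r<t<s$, take (6) for the chain $\mathbf 1,L_r,L_s,R_t,\mathbf 0$, with weight $\cos(s-t)\,dr\,ds\,dt$.
3. For $t<s<r$, take (6) for the chain $\mathbf 1,L_s,R_t,R_r,\mathbf 0$, with weight $\cos(s-t)\,dr\,ds\,dt$.

The weights are positive because $\theta<1$. We compute the total coefficient of $\Delta$ for each kind of pair.

*Pairs $(L_s,R_t)$ with $t<s$.* The three families contribute $\cos(s-t)$ times $1-t-\theta+s$, $t$ and $\theta-s$, respectively. The total is $\cos(s-t)$.

*Pairs $(L_r,L_s)$.* Only family 2 contributes, and it gives $\int_r^s\cos(s-t)\,dt=\sin(s-r)$.

*Pairs $(R_t,R_r)$.* Only family 3 contributes, and it gives $\int_t^r\cos(s-t)\,ds=\sin(r-t)$.

*Pairs $(\mathbf 1,L_s)$.* Families 1 and 3 together give

$$
\int_0^s(1-t)\cos(s-t)\,dt=\sin s+\cos s-1.
$$

Family 2 gives $\int_s^\theta\sin(s'-s)\,ds'=1-\cos(\theta-s)$.

*Pairs $(R_t,\mathbf 0)$.* Families 1 and 2 together give

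$$
\int_t^\theta(1-\theta+s)\cos(s-t)\,ds=\sin(\theta-t)+\cos(\theta-t)-1.
$$

Family 3 gives $\int_0^t\sin(t-t')\,dt'=1-\cos t$.

In each case so far, the total equals the density in Table 2.

*Pairs $(L_s,R_t)$ with $s<t$.* These arise only from the last term of (6). Family 2 gives $\int_t^\theta\cos(s'-t)\,ds'=\sin(\theta-t)$, and family 3 gives $\int_0^s\cos(s-t')\,dt'=\sin s$. The total is below the density, because

$$
\sin(\theta-t)+\sin s\le\theta<\tfrac45<\cos\theta\le\cos(s-t).
$$

No other pairs occur. Since $\Delta\ge0$, the integrated left sides are at most $\text{loss}/\gamma$. The integrated right sides equal

$$
\iint_{t<s}(1+t+\theta-s)\cos(s-t)\,ds\,dt=(1-\cos\theta)+2(\theta-\sin\theta)=2\theta+d-1.
$$

Thus $\text{loss}\ge\gamma(2\theta+d-1)=g-\gamma$. $\Box$

### 3.4 The exact tradeoff

**Theorem 9.** *Let $0<\theta<\theta^*$. Over all hulls with Gini coefficient $g(\theta)$, the infimum of the best Gini coefficient of a safe ranker is exactly $\gamma(\theta)$. The same holds for ROC-determined rankers. On every such hull, a pair ranker achieves at least this value.*

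**Proof:** Theorem 3 and Lemma 7 give the lower bound. By Theorem 1, it is enough to prove the upper bound for ROC-determined rankers.

Take $0<\theta'<\theta$. Choose enough points on the arcs of the arch for $\theta'$ that their hull has Gini coefficient $G'>g(\theta)$. Put $\lambda=g(\theta)/G'$ and move each vertex to $(x_i,x_i+\lambda h_i)$. The result is a hull with Gini coefficient $g(\theta)$. On it, by Theorem 1(c) and Lemma 8, any ROC-determined ranker scores

$$
K(x+\lambda h,x)=\lambda K(x+h,x)\le\gamma(\theta').
$$

Let $\theta'$ tend to $\theta$. $\Box$

**Corollary 10.** *Consider the best safe ranker on the worst hull.*

*(a) It keeps the fraction $\kappa=1/(2\arctan\frac34)\approx0.777$ of the hull's Gini coefficient, and no larger constant is valid.*

*(b) The supremum of its loss in AUC is $\bigl(g(\tfrac12)-\gamma(\tfrac12)\bigr)/2\approx0.049$.*

*(c) For hulls of area $1-e$, its worst-case ranking error, $1-\mathrm{AUC}$, is asymptotic to $(3e)^{2/3}/4$ as $e\to0$.*

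**Proof:** By (7), the derivative of $\gamma$ with respect to $g$ is $1/(2\theta)$. This is at least $\kappa$ and tends to $\kappa$ as $g\to0$, which gives (a). It crosses $1$ at $\theta=\frac12$, which gives (b). As $\theta\to0$, equation (7) gives $1-\gamma\sim\theta^2/2$ and $1-g\sim2\theta^3/3$, which gives (c). $\Box$

## 4 Rankers that know more

A system builder who trusts the measured ROC points may be willing to give up safety. In this section the rankers need not be safe or ROC-determined.

### 4.1 Approximately known rates

Call an environment an *$\eta$-drift* of a hull if each component has ROC point $(x_i+\delta_i,y_i+\delta_i)$ with $|\delta_i|\le\eta$. Each component may alarm slightly more or less often, but it keeps its advantage $h_i$ over chance.

**Theorem 11.** *Fix $\eta>0$. On every hull, some pair ranker has Gini coefficient at least $(\kappa-2\eta)G$ in every $\eta$-drift. For every $\rho>\kappa$, there is a hull on which every ranker has Gini coefficient below $\rho G$ in some $\eta$-drift.*

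**Proof:** Drift changes (4) by at most $\eta(h_i+h_j)\le2\eta G$. With Lemma 7 and Corollary 10(a), this proves the first claim.

For the second, Theorem 9 provides a hull $H$, with Gini coefficient $G$, on which every ROC-determined ranker scores below $\rho G$. Let $H_\varepsilon$ have vertices $(x_i,x_i+\varepsilon h_i)$, so that its Gini coefficient is $\varepsilon G$. Suppose that for every small $\varepsilon$ some kernel $K_\varepsilon$ scores at least $\rho\varepsilon G$ in every $\eta$-drift of $H_\varepsilon$. Pass to a sequence $\varepsilon\to0$ along which $K_\varepsilon$ converges to a kernel $K$.

Let $P$ and $N$ have the same mean $x+\delta$, where $0<\delta_i<\min(\eta,1-x_i)$. Form $P_\varepsilon$ from $P$ by changing a zero in coordinate $i$ to a one with probability $\varepsilon h_i/(1-x_i-\delta_i)$. Then $(P_\varepsilon,N)$ is an $\eta$-drift of $H_\varepsilon$, so $K(P,N)=\lim K_\varepsilon(P_\varepsilon,N)\ge0$. By Theorem 1, $K$ is ROC-determined.

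Let $(P_0,N_0)$ be the nested environment of $H$. That of $H_\varepsilon$ is $((1-\varepsilon)N_0+\varepsilon P_0,\,N_0)$, where $K_\varepsilon$ scores $\varepsilon K_\varepsilon(P_0,N_0)$. Hence $K(P_0,N_0)\ge\rho G$, contrary to the choice of $H$. $\Box$

### 4.2 Exactly known rates

Now suppose that only the dependence is unknown. This is the information structure of de Oliveira et al. (2026). The area is still out of reach once the hull has a gently curving stretch.

**Theorem 12.** *Suppose that ten consecutive edges of a hull have widths at least $w>0$, total width $W$, and slopes in $[\sigma,(1+\tau)\sigma]$, where $\sigma>0$ and $2\tau W<w$. Then every ranker has Gini coefficient below $G$ in some matching environment.*

**Proof:** (by contradiction) Suppose that $K(P,N)\ge G$ in every matching environment. By (3), $K(s_a,s_b)=1$ for all $a<b$. So the ranker almost surely puts the staircases in order, and $K(P_0,N_0)=G$.

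For any pattern $u$, it follows that $K(u,s_a)$ is nondecreasing in $a$. It also follows that the point

$$
Q(u)=\tfrac12\bigl(1-K(u,N_0),\;1-K(u,P_0)\bigr)
$$

lies on or below the hull. Indeed, for each realization of $S$ the corresponding point is a vertex or the midpoint of an edge. In particular $Q(s_a)$ is the midpoint $M_a$ of edge $a$.

Renumber the ten edges $1,\dots,10$ and consider the patterns

$$
u=s_2-s_4+s_6-s_8+s_{10},\qquad v=s_1-s_3+s_5-s_7+s_9.
$$

Let $\bar u$ be the same alternating sum of point masses at staircases, and let $J(u)$ be the same alternating sum of midpoints. Let $z_u$ be the point mass at $u$ minus $\bar u$. Define $\bar v$, $J(v)$ and $z_v$ likewise. Each $z$ has zero mass and zero mean. So adding $\sigma wz$ to $P_0$, or $wz$ to $N_0$, preserves the match, and the bounds on widths and slopes keep all masses nonnegative.

Perturb one class at a time. For either pattern, our assumption gives

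$$
K(z,N_0)=2(J_x-Q_x)\ge0,\qquad K(P_0,z)=2(Q_y-J_y)\ge0.
$$

These gains are small. We have $J(v)=M_1+(M_5-M_3)+(M_9-M_7)$, so $J(v)$ is reached from $M_1$ by vectors of slope at least $\sigma$, and its abscissa lies within the ten edges. Hence $J(v)$ lies at most $\tau\sigma W$ below the hull, and the same is true of $J(u)$. Let $f$ be the hull as a function of $x$. Its slope is at least $\sigma$ to the left of $J_x$, so

$$
Q_y\le f(Q_x)\le f(J_x)-\sigma(J_x-Q_x)\le J_y+\tau\sigma W-\sigma(J_x-Q_x).
$$

Therefore $K(z,N_0)\le2\tau W$ and $K(P_0,z)\le2\tau\sigma W$.

Next consider the interaction term

$$
K(z_u,z_v)=K(u,v)-K(u,\bar v)-K(\bar u,v)+K(\bar u,\bar v).
$$

An alternating sum of five monotone terms lies between the first and the last. So each of the first three terms has absolute value at most $1$. For $a=2,4,6,8,10$, the values of $K(s_a,\bar v)$ are $-1,1,-1,1,-1$, so the last term is $-5$. Thus $K(z_u,z_v)\le-2$. Perturbing both classes now gives the contradiction

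$$
K(P_0+\sigma wz_u,\;N_0+wz_v)\le G+4\sigma w\tau W-2\sigma w^2<G. \qquad\Box
$$

The hypothesis does not require weak classifiers. Take any strictly concave, continuously differentiable ROC curve, and place components on it at false positive rates $i/(k+1)$. Near $x=\frac12$ we have $W=10w$ and $\tau\to0$, so the theorem applies for all large $k$.

### 4.3 Ranking a known batch

So far each instance has been scored without reference to the others. Sometimes all the cases to be ranked are available together. Balsubramani and Freund (2015) showed that such unlabeled data help in combining classifiers for accuracy. For ranking, they remove the loss entirely.

**Theorem 13.** *Given only the patterns of $n$ instances, one can choose a random ordering with the following property. For every labeling under which the components' empirical ROC points are the vertices of a hull, the expected empirical AUC equals the area under that hull.*

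**Proof:** (by construction) Let component $i$ flag $n_i$ instances, and index the components so that $0=n_0\le n_1\le\dots\le n_{k+1}=n$. Under any labeling of the stated kind, this is their order along the hull. Put

$$
B(u,v)=\sum_{i=0}^k(u_iv_{i+1}-u_{i+1}v_i).
$$

Then $B(s_a,s_b)=\operatorname{sgn}(b-a)$, and $B(y,x)=G$ by (1). For an instance $I$ with pattern $u(I)$, define

$$
c(I)=\sum_{I'}B(u(I),u(I'))=\sum_{i=1}^k(n_{i+1}-n_{i-1})\,u_i(I)-n_k.
$$

These numbers sum to zero. The sum of any $j$ of them is at most

$$
\sum_{i=1}^k(n_{i+1}-n_{i-1})\min(j,n_i)-jn_k.
$$

This bound is the sum of $c$ over the first $j$ instances of a fictitious batch in which component $i$ flags the first $n_i$ instances. In that batch all patterns are staircases, and comparisons among the first $j$ cancel. So the bound is at most $j(n-j)$.

Thus $c$ is majorized by $(n-1,n-3,\dots,1-n)$. A vector majorized by another is a convex combination of its permutations (Rado, 1952). Hence there is a random ordering in which $c(I)$ is the expected number of instances below $I$ minus the number above it.

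Sum $c(I)$ over the positive instances. Comparisons between two positives cancel, both in the ordering and in the definition of $c$. Dividing by the number of positive–negative pairs shows that the expected empirical Gini coefficient is $B(y,x)=G$. $\Box$

## 5 Limitations and future work

Theorem 9 is a worst-case statement over hulls of a given area. We have shown that a pair ranker is the best safe ranker on each hull with $k\le3$. We do not claim this for each larger hull.

We have not found the sharp constant for unrestricted rankers with exactly known rates. Corollary 10 and Theorem 12 place it in $[\kappa,1)$.

When the area $A$ is near $1$, trusting the rates does help. Let $\pi(I)$ be the probability that the hybrid does not flag $I$ when its false positive rate is set uniformly at random. The mean of $\pi$ over positives is $1-A$. Its integral over any set of negatives of probability $q$ is at least $q^2/2$, so at most a fraction $2\alpha$ of negatives have $\pi\le\alpha$. This is Rüschendorf's (1982) bound for averaged p-values. Ranking by increasing $\pi$ therefore has error at most $2(1-A)$. The exponent $2/3$ in Corollary 10 is thus a cost of safety.

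We have treated components as binary classifiers with no known relationship. Hull vertices that are thresholds of one scoring model are known to be nested, and a ranker can use this. It would be useful to know the tradeoff when the hull comes from a fixed number of scoring models. It would also be useful to know how small an unlabeled sample can stand in for the batch in Theorem 13.

## 6 Conclusion

The ROC convex hull describes what can be guaranteed at each operating point separately. Its area can overstate what can be guaranteed by one ranking. For safe rankers, the worst-case shortfall is given exactly by the curve $(g(\theta),\gamma(\theta))$, and two classifiers with a fair coin achieve that guarantee. In general, securing the whole area takes information that the ROC graph does not contain. The components' outputs on the unlabeled cases are enough.

## References

Balsubramani, A., & Freund, Y. (2015). Optimally combining classifiers using unlabeled data. arXiv:1503.01811.

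Barreno, M., Cárdenas, A. A., & Tygar, J. D. (2007). Optimal ROC curve for a combination of classifiers. *Advances in Neural Information Processing Systems 20*, 57–64.

Block, H. D., & Marschak, J. (1960). Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 97–132. Stanford University Press.

Clémençon, S., & Vayatis, N. (2010). Overlaying classifiers: A practical approach to optimal scoring. *Constructive Approximation, 32*, 619–648.

de Oliveira, H., Ishii, Y., & Lin, X. (2026). Robust aggregation of correlated information. arXiv:2106.00088, version of September 2026.

Hanley, J. A., & McNeil, B. J. (1982). The meaning and use of the area under a receiver operating characteristic (ROC) curve. *Radiology, 143*, 29–36.

Peng, K., Garg, N., & Kleinberg, J. (2024). A no free lunch theorem for human-AI collaboration. arXiv:2411.15230.

Provost, F., & Fawcett, T. (2001). Robust classification for imprecise environments. *Machine Learning, 42*, 203–231. arXiv:cs/0009007.

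Rado, R. (1952). An inequality. *Journal of the London Mathematical Society, 27*, 1–6.

Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability, 14*, 623–632.

Sas, E. (1939). Über eine Extremumeigenschaft der Ellipsen. *Compositio Mathematica, 6*, 468–470.

Scott, M. J. J., Niranjan, M., & Prager, R. W. (1998). Realisable classifiers: Improving operating performance on variable cost problems. *Proceedings of the British Machine Vision Conference*.
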